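# PROBABILISTIC ANALYSIS OF VEHICLE ROUTING WITH TIME WINDOWS: THE SHARP ERROR EXPONENT UNDER BOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

We study the capacitated vehicle routing problem with time windows for $n$ i.i.d. customers in a bounded planar region. Federgruen and van Ryzin (1997) found the limit $\zeta$ of the optimal cost per customer when the demand, service time and window have a bounded, almost everywhere continuous density and are independent of the location. We show that the optimal cost is $n\zeta+O(n^{3/4})$, in expectation and almost surely, and we give a smooth density for which the error has exactly this order. The error bound needs only a bounded conditional density for the service time. Locations, demands and windows may have any joint distribution, on which $\zeta$ then depends. The same bound holds for the integrality gap of the set covering formulation. If the demand also has a bounded conditional density, a randomized polynomial-time heuristic achieves expected error $O(n^{3/4})$ without knowing the distribution. For generalized bin packing with $d\ge3$ attributes and a bounded density, we lower the error exponent from $d/(d+1)$ to $(d-1)/d$, which is best possible for that class.

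---

A routing problem with many customers is, to first order, a packing problem. Each vehicle drives out to a small neighborhood and serves as many customers there as its capacity and the clock permit. Bramel et al. (1992) made this precise for capacity constraints, and Bramel et al. (1993) for a special system of time windows. The main theorem of Federgruen and van Ryzin (1997, Theorem 9), whom we cite as FvR, covers general windows. It states that the optimal cost per customer converges to $2\gamma E|x|$, where $\gamma$ is the constant of an associated generalized bin packing problem and $E|x|$ is the mean distance to the depot. Bramel and Simchi-Levi (1996) characterized the limit independently. They later showed (1997) that the relative integrality gap of the set covering formulation tends to zero.

These theorems do not say how fast the limit is approached. Error terms are available for models without time windows; see Bramel et al. (1992) and Rhee (1994). We know of none for the general model with windows. Our aim is to determine the best exponent that such an error term can have.

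A customer has six coordinates. Discretizing all of them with mesh $h$, as FvR do, produces a discretization term of order $nh$ and a rounding term of order $h^{-6}$, and these balance at $n^{6/7}$. We work instead with the *state of the vehicle*, which has four coordinates: two for position, one for time and one for load. Each customer is given a state in which it receives a vehicle and a state in which it releases it. One bipartite matching then links the customers into tours. The distribution of the states can be singular even when that of the customers is smooth. We overcome this by giving each customer a small, heavy-tailed random amount of spare time.

Several of our tools have a history. Linking trips by a matching goes back to Dantzig and Fulkerson (1954), and flows through load states appear in Valério de Carvalho (1999). Karp et al. (1984) used ordered matchings to analyze multidimensional packing with uniform sizes. The exponent $(d-1)/d$ and the idea of our lower bounds come from their work and from the theory of empirical processes on monotone sets (see Dudley 1999). We also use grouping (Fernandez de la Vega and Lueker 1981) and symmetrization and chaining with a negative offset (Liang et al. 2015). Our heuristic uses the discrepancy methods of Lovász et al. (1986) and Bansal et al. (2018). Rothvoss (2012) applied discrepancy rounding to a routing problem on the line.

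Our results are the following.

- Suppose that locations are bounded and the service time has a bounded conditional density. Then the optimal cost and its set covering relaxation both equal $n\zeta+O(n^{3/4})$ (Theorem 2). If locations are independent of the other data, then $\zeta=2\gamma E|x|$, so this contains the theorem of FvR. The exponent $3/4$ is attained by a distribution that satisfies their hypotheses.
- If the demand also has a bounded conditional density, a polynomial-time heuristic has expected error $O(n^{3/4})$ (Theorem 3).
- For generalized bin packing with $d\ge3$ and a bounded density, the expected optimum is $n\gamma+O(n^{1-1/d})$, and this exponent is also attained (Theorem 1). FvR obtained $O(n^{d/(d+1)})$ for Lipschitz densities.

Section 1 defines the two models and recalls known results. Section 2 treats the packing problem. Section 3 develops the matching of vehicle states, and Section 4 uses it to prove the main theorem. Section 5 presents the heuristic. Sections 3–5 use nothing from Section 2 except Lemma 2.

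## 1. THE PACKING AND ROUTING PROBLEMS

### 1.1. Problem Definitions and Examples

In the *generalized bin packing problem* (GBPP), objects are points of $[0,1]^d$ and bins are finite multisets of objects. A Borel collection of feasible bins is given, with two properties:

P1. *Every bin with a single object is feasible.*

P2. *A bin stays feasible when an object is removed or its attributes are lowered.*

We do not bound the number of objects in a bin. The least number of feasible bins that hold a set $S$ is denoted $b^*(S)$.

In the *routing problem*, a customer is a vector $\xi=(x,w,s,e,r)$. It has a location $x\in\mathbb R^2$, a demand $w\in[0,1]$ and a service time $s$, and it must be served within the window $[e,1-r]$. Here $s,e,r\ge0$ and $s+e+r\le1$. The depot is at the origin, and speed and capacity equal one. A sequence of customers $1,\dots,p$ is a *feasible tour* if $\sum_i w_i\le1$ and there are start times $t_i$ with

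$$e_i\le t_i\le 1-r_i-s_i,\qquad t_i+s_i+|x_i-x_{i+1}|\le t_{i+1}.$$

Its length is $|x_1|+\sum_{i<p}|x_i-x_{i+1}|+|x_p|$. We write $|\cdot|$ for the Euclidean norm and also for cardinality. As in FvR, the fleet is unlimited and the trips from and to the depot are not restricted in time.

Let $Z^*(S)$ be the least total length of feasible tours serving $S$. Let $Z^{LP}(S)$ be the value of the set covering relaxation, in which feasible tours receive nonnegative weights and each customer must be covered with weight at least one. Skipping a customer keeps a tour feasible and does not lengthen it, so we may require weight exactly one.

In both problems $S^{(n)}$ is an i.i.d. sample of size $n$. Customers have distribution $\Phi$. We write $\mu$ for the distribution of an object, or of a customer's attributes $(w,s,e,r)$. We use the following assumptions.

A1. *$|x|\le R$ (a.s.).*

A2. *Given $(x,w,e,r)$, the service time has a density bounded by a number $\phi=\phi(x,w,e,r)$, where $E\phi\le M<\infty$.*

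A3. *The same holds for the demand, given $(x,s,e,r)$.*

Necessarily $M\ge1$. Assumption A3 is used only in Section 5.

**Example 1. The Model of FvR.** The location is bounded and independent of the attributes, which have a bounded density $f$. In A2, take $\phi$ to be $\|f\|_\infty$ divided by the marginal density of $(w,e,r)$. Then $E\phi\le\|f\|_\infty$. Assumption A3 holds in the same way. Continuity of $f$ is not needed.

**Example 2. Zones and Standard Loads.** Let $(x,w,e,r)$ have any distribution satisfying A1 under which windows have length at least $\ell>0$. Demands may be discrete, for instance, and the window may be a function of the location. If $s$ is conditionally uniform on $[0,1-e-r]$, then A2 holds with $M=1/\ell$.

### 1.2. Known Results

Both optimal values are subadditive, so the limits

$$\gamma=\lim_{n\to\infty}\frac{E[b^*(S^{(n)})]}{n},\qquad \zeta=\lim_{n\to\infty}\frac{E[Z^*(S^{(n)})]}{n}\tag{1}$$

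exist and equal the corresponding infima. Rhee and Talagrand (1991) characterize $\gamma$ for vector and rectangle packing, and FvR do so for the GBPP.

In the routing problem, $\gamma(\mu)$ refers to the packing problem whose bins are the sets of attribute vectors that one vehicle could serve if travel took no time. Theorem 9 of FvR states that, in Example 1 with $f$ continuous almost everywhere, $Z^*(S^{(n)})/n\to2\gamma(\mu)E|x|$ (a.s.).

Under A1, adding a customer raises $Z^*$ or $Z^{LP}$ by an amount between $0$ and $2R$. For either value $Z$, the inequality of McDiarmid (1989) gives $P\{|Z-EZ|>t\}\le2\exp(-t^2/(2R^2n))$. By the Borel–Cantelli lemma,

$$Z(S^{(n)})-E[Z(S^{(n)})]=O(n^{2/3})\quad\text{(a.s.)}.\tag{2}$$

We need two further results. The first is a consequence of Bernstein's inequality (van der Vaart 1998, Lemma 19.33). Consider at most $\exp(H)$ functions, $H\ge1$, each bounded in absolute value by $K$ and with second moment at most $v$. For i.i.d. arguments $B_i$,

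$$E\max_f\Big|\sum_{i=1}^n\big(f(B_i)-Ef(B_i)\big)\Big|\le C\big(\sqrt{nvH}+KH\big),\tag{3}$$

with an absolute constant $C$.

For the second, call a random vector $\epsilon$ *$c$-subgaussian* if $E\exp\langle\theta,\epsilon\rangle\le\exp(c^2|\theta|^2/2)$ for all $\theta$. Such a vector has mean zero, and a vector of independent fair signs is $1$-subgaussian. Given vectors $v_i$ of norm at most one, the *Gram–Schmidt walk* of Bansal et al. (2018) produces, in polynomial time, random signs for which $\sum_i\pm v_i$ is $\sqrt{40}$-subgaussian.

## 2. RATES OF CONVERGENCE FOR THE GBPP

In this section $C$ denotes constants that depend only on $d$.

**Theorem 1.** *Let $d\ge3$.*

(a) *If P1 and P2 hold and $\mu$ has a density bounded by $M$, then*

$$n\gamma\le E[b^*(S^{(n)})]\le n\gamma+C(Mn)^{1-1/d}.$$

(b) *For vector packing, where a bin is feasible if each coordinate sum is at most one, there are an infinitely differentiable density and a constant $c>0$ such that $E[b^*(S^{(n)})]\ge n\gamma+cn^{1-1/d}$ for all large $n$.*

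### 2.1. The Upper Bound

A set $U\subseteq[0,1]^d$ is an *up-set* if $w\in U$ and $w\le w'\in[0,1]^d$ imply $w'\in U$. A random feasible bin $B$, possibly empty, is a *template* if $E|B\cap A|=\mu(A)$ for every Borel set $A$.

**Lemma 1.** *Under the hypotheses of Theorem 1(a), let $B_1,\dots,B_n$ be independent copies of a template. Let $K\ge1$ and $f_U(B)=\min\{K,|B\cap U|\}$. For $\rho\in\{1,\frac12,\frac14,\dots\}$,*

$$E\sup_U\Big|\sum_i\big(f_U(B_i)-Ef_U(B_i)\big)\Big|\le C(Mn\rho+K\rho^{1-d}),$$

*where $U$ ranges over Borel up-sets.*

**Proof.** Divide $[0,1)^d$ into half-open dyadic cubes of side $\eta$. Let $\overline U_\eta$ be the union of the cubes that meet $U$, and $\underline U_\eta$ the union of those contained in $U$. Each two-dimensional slice of such a union is a staircase, so there are at most $4^{\eta^{1-d}}$ such unions. Each diagonal of cubes contains at most one cube of $\overline U_\eta\setminus\underline U_\eta$, so

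$$\mu(\overline U_\eta\setminus\underline U_\eta)\le dM\eta.\tag{4}$$

At a cost of $dMn\rho$, we may therefore assume that $U$ is a union of cubes of side $\rho$. Then $f_U$ is the sum of $f_{\overline U_1}$ and the increments $f_{\overline U_\eta}-f_{\overline U_{2\eta}}$ for $\eta=\rho,2\rho,\dots,\frac12$. The term at scale $\eta$ is bounded by $K$ and has second moment at most $2dKM\eta$. By (3), that scale contributes at most

$$C\big(\sqrt{nKM\eta^{2-d}}+K\eta^{1-d}\big).$$

Since $d\ge3$, the sum over scales is at most a constant times its term at $\eta=\rho$. The square root in that term is the geometric mean of $Mn\rho$ and $K\rho^{1-d}$. □

**Proof of Theorem 1(a).** The lower bound follows from (1). We show that, for every template $B$,

$$E[b^*(S^{(n)})]\le nP\{B\ne\emptyset\}+C(Mn)^{1-1/d}.\tag{5}$$

This suffices. Pack a sample of size $m$ optimally, add empty bins until there are $m$ bins, and choose one uniformly. The result is a template with $P\{B\neq\emptyset\}=E[b^*(S^{(m)})]/m$, which tends to $\gamma$.

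Draw $n$ independent copies $B_i$ of $B$, and call the members of a bin its *slots*. Put

$$D(U)=|S^{(n)}\cap U|-\sum_i|B_i\cap U|.$$

We shall add feasible bins that together have at least $D(U)$ slots in every up-set $U$. Hall's theorem then assigns the objects to distinct slots that dominate them, and P2 yields a packing.

Choose $h=2^{-J}$ with $\frac12(Mn)^{-1/d}<h\le(Mn)^{-1/d}$, and let $W=h^{1-d}$. Then $Mnh\le W\le C(Mn)^{1-1/d}$. For $j=0,\dots,J$ put

$$\rho_j=2^jh,\qquad K_j=2^{jd},\qquad p_j=\sqrt{K_j}.$$

A *pattern of class $j$* is a feasible bin with exactly $K_j$ objects, all on the grid of mesh $\rho_j$. Its price $p(P)$ is $p_j$. Consider the linear program

$$\min\sum_Pp(P)z_P\quad\text{s.t.}\quad\sum_Pz_P|P\cap U|\ge D(U)\ \text{ for all up-sets }U,\quad z\ge0.\tag{6}$$

Only finitely many of its constraints are distinct. It is feasible, because the single object $\mathbf 1=(1,\dots,1)$ is a pattern of class $0$.

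We first bound the value of (6). An optimal dual solution $(y_U)$ defines a nonnegative, nondecreasing function $u=\sum_Uy_U1_U$ with $\sum_{w\in P}u(w)\le p(P)$ for every pattern. In particular $u\le1$. The value of (6) is

$$\sum_Uy_UD(U)=\int_0^1D(\{u>\tau\})\,d\tau.$$

If $\tau\ge1/p_j$, the set $U=\{u>\tau\}$ contains no pattern of class $j$. Hence every feasible bin has fewer than $K_j$ objects in $U'=\underline U_{\rho_j}$, for otherwise rounding $K_j$ of them down would give such a pattern. With $K=K_j$ we thus have $f_{U'}(B)=|B\cap U'|$ for every feasible bin $B$, and

$$D(U)\le\big(|S^{(n)}\cap U|-n\mu(U)\big)+n\mu(U\setminus U')+\sum_i\big(Ef_{U'}(B_i)-f_{U'}(B_i)\big).$$

Here the expectations are computed with $U'$ held fixed. Apply Lemma 1 to the first term, viewing each object as a bin, and to the third. Apply (4) to the second. It follows that $D(\{u>\tau\})\le\Lambda_j$ for all $\tau\ge1/p_j$, where $\Lambda_j\ge0$ and

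$$E\Lambda_j\le C(Mn\rho_j+K_j\rho_j^{1-d})\le C2^jW.$$

For $\tau<1/p_J=h^{d/2}$ we use $D\le n$. The expected value of (6) is therefore at most

$$C\sum_{j=1}^J\frac{2^jW}{p_{j-1}}+nh^{d/2}\le CW.$$

We now round an optimal solution $z$ of (6), one class at a time. Let $X_j$ be the total weight of class $j$. Call $\sum z_P|P\cap A|$, summed over that class, the *load* of $A$. The grid of mesh $\rho_j$ splits into at most $C2^{-j(d-1)}W$ lines parallel to the first axis, and an up-set meets each line in a terminal segment.

For each line, and each integer $i\ge1$ such that $ip_j$ does not exceed the load of the line, take the shortest terminal segment with load at least $ip_j$. Require that it keep load at least $ip_j$. This gives at most $K_jX_j/p_j=p_jX_j$ constraints. Minimize the total weight of class $j$ subject to them, and round a basic optimal solution up. This uses at most $X_j+p_jX_j\le2p_jX_j$ bins, and no terminal segment loses more than $p_j$ of its load.

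Over all classes, an up-set loses at most

$$C\sum_jp_j2^{-j(d-1)}W=CW\sum_j2^{j(1-d/2)}\le CW$$

slots. We make up this loss with single-object bins $\{\mathbf 1\}$. The number of added bins is at most twice the value of (6) plus $CW$, which proves (5). □

### 2.2. The Lower Bound

The next lemma adapts a standard construction for ordered matchings (cf. Karp et al. 1984) to a general cone.

**Lemma 2.** *Let $\mathcal K\subset\mathbb R^d$ be a closed convex cone that has interior points and contains no line. Let $Y_1,\dots,Y_n$ be i.i.d., with a density that lies between two positive constants on some ball. Let $\epsilon_1,\dots,\epsilon_n$ be independent fair signs, independent of the points. Then, for some $c>0$ and all large $n$,*

$$E\max_{U:\,U+\mathcal K\subseteq U}\ \sum_k\epsilon_k1\{Y_k\in U\}\ge cn^{1-1/d}.$$

**Proof.** Take a linear functional $\ell$ that is positive on $\mathcal K\setminus\{0\}$. Then $\mathcal K_1=\{y\in\mathcal K:\ell(y)\le1\}$ is compact and has positive volume. Let $y_0$ be the center of the ball, $H=\{y:\ell(y)>\ell(y_0)\}$ and $h=n^{-1/d}$.

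On the hyperplane $\ell=\ell(y_0)-h$, choose at least $c'h^{1-d}$ points $y_i$ such that the sets $y_i+h\mathcal K_1$ are disjoint and lie in the ball. These sets miss $H$, and the union $U$ of $H$ with any of them satisfies $U+\mathcal K\subseteq U$.

Each set has probability of order $1/n$. So, with probability bounded away from zero, it contains exactly one sample point and that point has sign $+1$. Add exactly these sets to $H$. The signed count in $H$ has mean zero, and the lemma follows. □

**Proof of Theorem 1(b).** Let $Y$ have an infinitely differentiable density supported in $(0.6,0.7)\times(0.3,0.4)^{d-1}$. Object $k$ is $Y_k$ if $\epsilon_k=1$, and $\mathbf 1-Y_k$ otherwise. Two objects of the same sign never share a bin. Objects $Y_k$ and $\mathbf 1-Y_l$ can share one only if $Y_k\le Y_l$.

The number of objects packed alone is therefore at least the signed count of the $Y_k$ in any up-set. Lemma 2 gives $E[b^*(S^{(n)})]\ge n/2+cn^{1-1/d}$. On the other hand, consider the template that equals $\{Y,\mathbf 1-Y\}$ with probability $\frac12$ and is empty otherwise. By (5), $\gamma\le\frac12$. □

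**Remark.** Theorem 6(b) of FvR gives smaller exponents for densities that are Lipschitz of order greater than one on all of $\mathbb R^d$. This does not conflict with part (b), since a function with that property is constant.

## 3. MATCHING VEHICLE STATES

From here on, $R'=R+2$, and $C$ denotes constants that depend only on $R$.

### 3.1. From Labels to Tours

A *state* is a triple $y=(x,t,q)\in\mathbb R^2\times\mathbb R\times\mathbb R$. It records a position, a time and the load delivered so far. States are partially ordered by

$$(x,t,q)\preceq(x',t',q')\iff|x-x'|\le t'-t\ \text{ and }\ q\le q'.$$

For real $\tau$, write $y+\tau=(x,t+\tau,q)$. The symbol $\partial$ stands for the depot. It is not counted as a state, and we set $x(\partial)=0$, $t(\partial)=0$ and $\partial+\tau=\partial$.

A *label* is a pair $(a,b)$, consisting of an *entry* and an *exit*, each of which is a state or $\partial$. It is *admissible* for the customer $(x,w,s,e,r)$ if there are $t\in[e,1-r-s]$ and $q\in[0,1-w]$ such that

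$$a\preceq(x,t,q)\quad\text{and}\quad(x,t+s,q+w)\preceq b.\tag{7}$$

A relation involving $\partial$ is omitted. The *cost* of the label is $|x(a)-x|+|x-x(b)|$.

A scheduled feasible tour with $p$ customers has *natural labels*. Let $y_i$ be the state of the vehicle when the $i$th service starts. Give customer $i$ the label $(y_i,y_{i+1})$, with $\partial$ in place of $y_1$ and $y_{p+1}$. These labels are admissible, their costs add up to the length of the tour, and their entries and exits form the same multiset.

The next lemma goes in the other direction. Let $\mathcal G$ be the class of real functions $g(x,q)$ that are $1$-Lipschitz in $x$ and nonincreasing in $q$. Put

$$\delta_g(y)=t-g(x,q),\qquad\delta_g(\partial)=-\infty,\qquad\chi_g(y)=1\{\delta_g(y)\ge0\}.$$

For labels $(a_k,b_k)$, $k=1,\dots,n$, define

$$\Delta=\sup_{g\in\mathcal G}\sum_k\big(\chi_g(b_k)-\chi_g(a_k)\big),\qquad T=\sum_k\big(t(a_k)-t(b_k)\big).$$

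Let $N$ be the number of entry states minus the number of exit states.

**Lemma 3.** *Let $n$ customers with positive service times have labels with costs $c_k$, and let $F$ of these labels be inadmissible. Suppose that all customers and states lie within distance $R'$ of the depot, that entry states have $t\ge0$, and that exit states have $t\le1$. Then one can find in polynomial time feasible tours that serve all customers and have total length at most*

$$\sum_kc_k+T+R'N+(2R'+1)\Delta+4R'F.$$

**Proof.** Join the exit state $b_k$ to the entry state $a_l$ whenever $b_k\preceq a_l$. For a set $A$ of exit states, let

$$g(x,q)=\min\Big\{t_0,\ \min\{t'+|x-x'|:(x',t',q')\in A,\ q'\le q\}\Big\},\tag{8}$$

where $t_0$ exceeds all times that occur. Then $g\in\mathcal G$ and $\chi_g=1$ on $A$. The entry states with $\chi_g=1$ are exactly the neighbors of $A$. By the deficiency form of Hall's theorem, a maximum matching misses at most $\Delta$ exit states, and hence at most $\Delta+N$ entry states.

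Call the matched pairs *links*. The distance between the positions of a linked pair is at most the difference of their times. Unmatched entries have $t\ge0$ and unmatched exits have $t\le1$, so the links have total length at most $T+\Delta$.

Serve each customer with an inadmissible label alone, and delete its links. This costs at most $2R'F$ and leaves at most $2F$ more states unlinked. The remaining links contain no cycle, since time increases strictly across an admissible label. They therefore arrange the remaining customers in paths.

Take $t_k,q_k$ as in (7). Consecutive customers $k,l$ on a path satisfy

$$(x_k,t_k+s_k,q_k+w_k)\preceq(x_l,t_l,q_l).$$

Each path is thus a feasible tour. By the triangle inequality, its length is at most the cost of its labels, plus the length of its links, plus $R'$ for each unlinked state at its ends. There are at most $2\Delta+N+2F$ such states in all. □

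### 3.2. A Discrepancy Bound

Fix $0<h\le1$. A *lattice state* is one with $(x,t)\in h\mathbb Z^3$. Its load is unrestricted. Let $\sigma$ take values in $\{h,2h,\dots\}$, with

$$P\{\sigma\ge ih\}=i^{-2},\qquad i=1,2,\dots$$

Then $E\sigma<2h$. Define

$$\psi(\delta)=P\{-\sigma\le\delta<\sigma\}=E\big[1\{\delta+\sigma\ge0\}-1\{\delta-\sigma\ge0\}\big],\tag{9}$$

and put $\psi_g(y)=\psi(\delta_g(y))$, with $\psi_g(\partial)=0$. Writing $u=|\delta|/h$, we have

$$(1+u)^{-2}\le\psi(\delta)\le4(1+u)^{-2},\qquad E\psi(\delta\pm\sigma)\le32\,\psi(\delta).\tag{10}$$

The first statement holds because $\psi(\delta)=i^{-2}$ for an integer $i\ge1$ with $i-1\le u\le i$. For the second, either $\sigma\ge|\delta|/2$ or $|\delta\pm\sigma|\ge|\delta|/2$, and each case contributes at most $4(1+u/2)^{-2}$.

The following lemma is the central estimate. It assumes nothing about how the states are spread out.

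**Lemma 4.** *Let $y_1,\dots,y_I$ be fixed lattice states, not necessarily distinct, with $|x_i|,|t_i|\le R'$. Let $\epsilon\in\mathbb R^I$ be $1$-subgaussian. For $0<\kappa\le1$,*

$$E\sup_{g\in\mathcal G}\sum_i\big(\epsilon_i\chi_g(y_i)-\kappa\psi_g(y_i)\big)\le C_\kappa(h^{-3}+Ih^2),$$

*where $C_\kappa$ depends only on $\kappa$ and $R$.*

**Proof.** Truncating $g$ to $[-R'-1,R'+1]$ keeps it in $\mathcal G$ and changes no $\chi_g(y_i)$. It raises each $\psi_g(y_i)$ by at most $4h^2$. It is therefore enough to prove the bound $C_\kappa h^{-3}$ for truncated $g$. Write $\delta_i=\delta_g(y_i)$.

*Approximations.* Let $\rho_j=2^jh$ for $j=0,\dots,J$, where $J$ is the first index with $\rho_J\ge1$. Let $y_i^j$ be $y_i$ with $(x_i,t_i)$ rounded down to $\rho_j\mathbb Z^3$. Then $|\delta_g(y_i^j)-\delta_i|\le3\rho_j$. Define

$$A_j(g)=\{i:\delta_g(y_i^j)\ge0\},\qquad V_j(g)=\sum_i\exp(-|\delta_i|/\rho_j),$$

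and put $A_{J+1}(g)=\emptyset$. Since the $y_i$ are lattice states, $A_0(g)=\{i:\chi_g(y_i)=1\}$. Moreover,

$$|A_j(g)\triangle A_{j+1}(g)|\le CV_j(g),\qquad0\le j\le J.\tag{11}$$

For $j<J$ this holds because each index in the symmetric difference has $|\delta_i|\le6\rho_j$. For $j=J$ it holds because every index has $|\delta_i|\le(2R'+1)\rho_J$.

*Weights on the approximations.* Let $\lambda_j=\eta4^{-j}$, where $0<\eta\le\frac12$ will be chosen below. We construct probability distributions $P_j$ on the subsets of $\{1,\dots,I\}$, not depending on $g$, such that

$$L_j(g):=-\log P_j(A_j(g))\le C\rho_j^{-3}\log(1/\lambda_j)+C\lambda_j^2V_j(g).\tag{12}$$

Write $\rho=\rho_j$, $\theta=\lambda_j^2$ and $y_i^j=(x_i^j,\rho m_i,q_i)$. Group the indices into *columns* according to $x_i^j$. There are at most $C\rho^{-2}$ columns. Scan each column in a fixed order of nondecreasing $q_i$. During the scan maintain an integer level $\ell$, initially $\lceil(R'+1)/\rho\rceil$, and treat index $i$ as follows.

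- If $m_i\ge\ell$, accept $i$.
- If $m_i<\ell$, then with probability $\theta^{\ell-m_i}$ accept $i$ and lower $\ell$ to $m_i$. Otherwise reject $i$.

Let $P_j$ be the distribution of the accepted set.

Follow the run in which each random decision accepts $i$ exactly when $i\in A_j(g)$. Whenever an index $i$ is scanned,

$$\rho\ell\ge g(x_i^j,q_i).\tag{13}$$

This holds for the initial level by the truncation. It persists because the level is only lowered to $m_{i'}$ with $i'\in A_j(g)$, and $g$ is nonincreasing in $q$. By (13), every forced acceptance is of an index in $A_j(g)$. So the run produces $A_j(g)$.

The level falls by at most $C/\rho$ in each column. The random acceptances thus contribute at most $C\rho^{-3}\log(1/\theta)$ to $L_j(g)$. At a rejection, the gap $u=\ell-m_i$ is at least one, and (13) gives

$$\rho u\ge|\delta_g(y_i^j)|\ge|\delta_i|-3\rho.$$

Since $\theta\le\frac14$, the rejection contributes

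$$-\log(1-\theta^u)\le2\theta^u\le2\theta\exp(1-u)\le C\theta\exp(-|\delta_i|/\rho).$$

Summing these contributions proves (12).

*Chaining.* Let $P_{J+1}$ be the point mass at $\emptyset$, so that $L_{J+1}=0$. For $0\le j\le J$ define

$$\Xi_j=\frac1{\lambda_j}\log\sum_{A,A'}P_j(A)P_{j+1}(A')\exp\Big(\lambda_j\langle\epsilon,1_A-1_{A'}\rangle-\tfrac12\lambda_j^2|A\triangle A'|\Big).$$

The subgaussian property and Jensen's inequality give $E\Xi_j\le0$. Keeping a single term of the sum shows that, for every $g$,

$$\langle\epsilon,1_{A_j(g)}-1_{A_{j+1}(g)}\rangle\le\Xi_j+\frac{\lambda_j}2|A_j(g)\triangle A_{j+1}(g)|+\frac{L_j(g)+L_{j+1}(g)}{\lambda_j}.$$

Sum over $j$, and use (11), (12) and $\lambda_{j+1}\le\lambda_j$. We obtain

$$\sum_i\epsilon_i\chi_g(y_i)\le\sum_j\Xi_j+C\sum_j\lambda_jV_j(g)+C\sum_j\frac{\log(1/\lambda_j)}{\rho_j^3\lambda_j}.$$

For $u\ge0$ we have $\sum_{j\ge0}4^{-j}\exp(-u/2^j)\le C(1+u)^{-2}$. By (10), the middle term is therefore at most $C\eta\sum_i\psi_g(y_i)$, with $C$ independent of $\eta$. Choose $\eta$ so that $C\eta\le\kappa$. The last term is at most

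$$Ch^{-3}\eta^{-1}\sum_{j\ge0}2^{-j}\log(4^j/\eta)\le C_\kappa h^{-3}.$$

Taking the supremum over $g$ and then the expectation completes the proof. □

### 3.3. Random Labels

**Lemma 5.** *Let $(\alpha_k,\beta_k)$, $k=1,\dots,n$, be i.i.d. labels whose states are lattice states with $|x|\le R'$ and $0\le t\le1$. Suppose that $\alpha_k$ and $\beta_k$ have the same distribution. Let $\sigma_k$ be independent copies of $\sigma$, independent of these labels. Then the labels $a_k=\alpha_k+\sigma_k$, $b_k=\beta_k-\sigma_k$ satisfy*

$$E\Delta\le C(h^{-3}+nh^2).$$

**Proof.** The supremum defining $\Delta$ is attained by a function of the form (8) with $|A|\le n$. These functions have finitely many parameters and are closed under adding constants. All suprema below may be confined to them, which settles measurability.

Put $\kappa=1/128$. For fixed $g$, (9) and (10) give

$$E\chi_g(a_1)-E\chi_g(b_1)=E\psi_g(\alpha_1)\ge2\kappa\big(E\psi_g(a_1)+E\psi_g(b_1)\big).$$

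Hence $\Delta$ is at most the sum of two quantities of the form

$$Q=\sup_g\sum_k\Big(\pm\big(\chi_g(Y_k)-E\chi_g(Y_k)\big)-2\kappa E\psi_g(Y_k)\Big).$$

One has the plus sign and $Y_k=b_k$. The other has the minus sign and $Y_k=a_k$.

With $f_g=\pm\chi_g+\kappa\psi_g$, the $k$th summand equals

$$f_g(Y_k)-Ef_g(Y_k)-\kappa\psi_g(Y_k)-\kappa E\psi_g(Y_k).$$

By Jensen's inequality, $EQ$ does not decrease if the expectations are replaced by evaluations at independent copies $Y_k'$. Exchange $Y_k$ and $Y_k'$ according to independent fair signs $\epsilon_k$, and then separate the two samples. This gives

$$EQ\le2E\sup_g\sum_k\big(\epsilon_kf_g(Y_k)-\kappa\psi_g(Y_k)\big).$$

Define

$$\Theta(\kappa')=E\sup_g\sum_k\big(\epsilon_k\chi_g(Y_k)-\kappa'\psi_g(Y_k)\big).$$

Splitting $f_g$ into its two terms yields

$$EQ\le2\Theta(\kappa/2)+2\kappa\,E\sup_g\sum_k\big(\epsilon_k\psi_g(Y_k)-\tfrac12\psi_g(Y_k)\big).$$

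Let $E_\sigma$ denote averaging over a fresh copy of $\sigma$. By (9) and (10),

$$\psi_g=E_\sigma[\chi_{g-\sigma}-\chi_{g+\sigma}],\qquad\tfrac12\psi_g\ge\kappa E_\sigma[\psi_{g-\sigma}+\psi_{g+\sigma}].$$

The signs are symmetric, so the last expected supremum is at most $2\Theta(\kappa)$.

It remains to bound $\Theta(\kappa/2)$ and $\Theta(\kappa)$. A term with $Y_k=\partial$ vanishes. A term with $|t(Y_k)|>R'$ is at most one and requires $\sigma_k>1$, which has probability at most $h^2$. To the other terms apply Lemma 4, conditionally on the $Y_k$. □

## 4. THE CAPACITATED VEHICLE ROUTING PROBLEM WITH TIME WINDOWS

We come to the main result. Recall the constant $\zeta$ from (1).

**Theorem 2.** *Suppose that the customers are i.i.d. and satisfy A1 and A2.*

(a) *For every $n\ge1$,*

$$n\zeta\le E[Z^{LP}(S^{(n)})]\le E[Z^*(S^{(n)})]\le n\zeta+C(Mn)^{3/4},$$

*where $C$ depends only on $R$. Moreover, $Z^*(S^{(n)})$ and $Z^{LP}(S^{(n)})$ both equal $n\zeta+O(n^{3/4})$ (a.s.).*

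(b) *If the location is independent of the attributes, then $\zeta=2\gamma(\mu)E|x|$.*

(c) *There is an instance of Example 1, with locations uniform on a square and an infinitely differentiable attribute density, and a constant $c>0$, such that for all large $n$*

$$E[Z^*(S^{(n)})]\ge2\gamma(\mu)E|x|\,n+cn^{3/4}.$$

*For this instance, $\liminf_n n^{-3/4}\big(Z^*(S^{(n)})-n\zeta\big)>0$ (a.s.).*

The proof rests on two lemmas. The first obtains spare time without changing the distribution of a customer.

**Lemma 6.** *Under A2, for each $\rho>0$ there is a measurable map $\xi'\mapsto\xi$ that preserves $\Phi$, changes only the service time, and satisfies $P\{s>s'-\rho\}\le M\rho$. Under A3 the same holds for the demand.*

**Proof.** Condition on the other coordinates. The distribution function $G$ of $s'$ is then $\phi$-Lipschitz, and $G(s')$ is uniform on $[0,1]$. Put

$$s=G^{-1}\big((G(s')-\rho\phi)\bmod1\big),$$

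where $G^{-1}$ is the quantile function. Then $s$ also has distribution function $G$. If $G(s')>\rho\phi$, we have $G(s')-G(s)=\rho\phi$, and therefore $s'-s\ge\rho$. The complementary event has probability at most $\rho E\phi\le M\rho$. The argument for the demand is identical. □

The second lemma transfers a fractional solution of an auxiliary instance to the sample.

**Lemma 7.** *Assume A1 and A2. Let $\tilde S$ be a random list of $m$ customers, each with distribution $\Phi$ but not necessarily independent. Then, for every $n$,*

$$E[Z^*(S^{(n)})]\le\frac nmE[Z^{LP}(\tilde S)]+C(Mn)^{3/4}.$$

**Proof.** Take an optimal fractional solution for $\tilde S$ that covers each customer with weight exactly one, and schedule each tour as early as possible. Choose a customer $\xi'$ uniformly from $\tilde S$. Then choose a tour through it, with probability equal to the weight of the tour, and record the natural label of $\xi'$ on that tour.

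The customer $\xi'$ has distribution $\Phi$. Given $\tilde S$, each pair consisting of a tour and one of its customers is chosen with probability $1/m$ times the weight of the tour. The entry and the exit of the label therefore have the same distribution, and its expected cost is $E[Z^{LP}(\tilde S)]/m$.

Let $h=(Mn)^{-1/4}$. Round the positions and times in the label down to multiples of $h$, and call the result $(\alpha,\beta)$. Its two components still have the same distribution, and its cost has grown by at most $3h$.

Take $n$ independent copies $(\xi_k',\alpha_k,\beta_k)$ and, independently, $n$ independent copies $\sigma_k$ of $\sigma$. Let $\xi_k$ be the image of $\xi_k'$ under Lemma 6 with $\rho=2\sigma_k+5h$. For each value of $\sigma_k$ the map preserves $\Phi$. So $\xi_1,\dots,\xi_n$ are i.i.d. with distribution $\Phi$, and we may take them as $S^{(n)}$. Give $\xi_k$ the label

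$$(a_k,b_k)=(\alpha_k+\sigma_k,\ \beta_k-\sigma_k).$$

We claim that this label is admissible whenever $s_k\le s_k'-2\sigma_k-5h$. Drop the index $k$. Let $(x,t',q)$ be the state in which the service of $\xi'$ starts, and put $t=t'+\sigma+2h$. Then

$$t\ge t'\quad\text{and}\quad t+s\le t'+s'-\sigma-3h,\tag{14}$$

so the window is respected. Rounding moves a position by less than $2h$ and lowers a time by at most $h$. Hence $a\preceq(x,t,q)$ if $a\ne\partial$. If the natural exit is a state $y$, then (14) gives

$$(x,t+s,q+w)\preceq y-\sigma-3h\preceq\beta-\sigma=b.$$

This proves the claim.

Service times are positive (a.s.) by A2, so Lemma 3 applies. Its terms satisfy

$$E\sum_kc_k\le\frac nmE[Z^{LP}(\tilde S)]+3nh,\qquad EN=0,\qquad ET\le2nE\sigma\le4nh,$$

$$EF\le nM(2E\sigma+5h)\le9Mnh,\qquad E\Delta\le C(h^{-3}+nh^2).$$

The last bound is Lemma 5. The total excess is at most $C(Mnh+h^{-3})\le C(Mn)^{3/4}$. □

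**Proof of Theorem 2.** (a) Divide the inequality of Lemma 7 by $n$ and let $n\to\infty$. This gives

$$\zeta\le E[Z^{LP}(\tilde S)]/m\tag{15}$$

for every list $\tilde S$ allowed there. The choice $\tilde S=S^{(m)}$ proves the first inequality. The second is immediate. For the third, apply Lemma 7 with $\tilde S=S^{(m)}$, use $Z^{LP}\le Z^*$, and let $m\to\infty$. The almost sure statements follow from (2).

(b) Let $\tilde S$ consist of $m$ customers with i.i.d. attributes and one common random location $x$, independent of the attributes. Each of them has distribution $\Phi$. Every feasible bin gives a feasible tour of length $2|x|$. Letting $m\to\infty$ in (15) yields $\zeta\le2\gamma(\mu)E|x|$.

The reverse inequality is the radial bound used by Bramel et al. (1992) and FvR. Let $S_\rho$ consist of the attribute vectors of the customers with $|x_k|>\rho$. The tours that reach beyond distance $\rho$ provide a packing of $S_\rho$. Every tour is at least twice as long as the distance to its farthest customer. Hence

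$$Z^*(S^{(n)})\ge2\int_0^\infty b^*(S_\rho)\,d\rho.$$

Given the locations, (1) shows that $b^*(S_\rho)$ has expectation at least $\gamma(\mu)|S_\rho|$. Thus $E[Z^*(S^{(n)})]\ge2n\gamma(\mu)E|x|$.

(c) Let $x$ be uniform on $[1,2]^2$. Independently of $x$ and of one another, draw

$$\tau,q\in(0.4,0.6),\qquad s\in(0.30,0.31),\qquad\lambda\in(0,0.01)$$

from infinitely differentiable densities with compact support in these intervals. An independent fair sign $\epsilon$ decides the kind of customer.

- If $\epsilon=1$, the customer is *early*, with demand $q$ and window $[\tau-s,\tau+\lambda]$.
- If $\epsilon=-1$, the customer is *late*, with demand $1-q$ and window $[\tau-\lambda,\tau+s]$.

In each case $(w,s,e,r)$ is an invertible affine image of $(q,s,\tau,\lambda)$. So $\mu$ has a bounded, infinitely differentiable density.

Early windows lie in $[0.09,0.61]$ and late windows in $[0.39,0.91]$, while any two services take more than $0.6$. A tour therefore contains at most one customer of each kind, and a late customer cannot precede an early one. An early customer $k$ finishes no sooner than $\tau_k$, and a late customer $l$ must start by $\tau_l$. They can share a tour only if

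$$\tau_k+|x_k-x_l|\le\tau_l\quad\text{and}\quad q_k\le q_l.$$

With $Y_k=(x_k,\tau_k,q_k)$, this says that $Y_l-Y_k$ lies in the cone

$$\mathcal K=\{(x,t,q):|x|\le t,\ q\ge0\}\subset\mathbb R^4.$$

The number of customers served alone is thus at least $\sum_k\epsilon_k1\{Y_k\in U\}$ whenever $U+\mathcal K\subseteq U$.

A tour through $k$ and $l$ has length at least $|x_k|+|x_l|$. A tour through $k$ alone has length at least $|x_k|+1$. By Lemma 2 with $d=4$,

$$E[Z^*(S^{(n)})]\ge nE|x|+cn^{3/4}.$$

Finally, let $\tilde S$ consist of an early and a late customer with the same $(x,\tau,q,s,\lambda)$, listed in random order. They form a feasible tour of length $2|x|$, so (15) gives $\zeta\le E|x|$. Together with (b), this proves the bound in expectation. The almost sure bound follows from (2). □

**Remark.** Some condition on the service time is needed in part (b). Let $s=\frac12$ and $w=e=r=0$, and let the locations have no atoms. Then $\gamma(\mu)=\frac12$. However, almost surely no two customers can share a tour, so $\zeta=2E|x|$.

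## 5. COMPUTATIONAL ISSUES

The construction in Lemma 7 uses the distribution $\Phi$. We now show that, when A3 also holds, the same order of error can be reached from the data and the bound $R$ alone. Running times are counted in operations on real numbers.

### 5.1. A Linear Program on States

Let $h=1/\lceil n^{1/4}\rceil$. Let $\Gamma$ be the set of states in $h\mathbb Z^4$ with $|x|\le R'$ and $0\le t,q\le1$. Then $|\Gamma|\le Ch^{-4}=O(n)$.

Introduce a variable $z_{kab}$ for each customer $k$ and each label $(a,b)\in(\Gamma\cup\{\partial\})^2$ that is admissible for it. Let $c_{kab}$ be the cost of that label. Admissibility is checked by taking the smallest $t$ and $q$ allowed by the window and by the first relation in (7). Define

$$\begin{aligned}Z^h=\min\ &\sum_{k,a,b}c_{kab}z_{kab}\\ \text{s.t.}\ &\sum_{a,b}z_{kab}=1\quad\text{for all }k,\\ &\sum_{k,a}z_{kay}=\sum_{k,b}z_{kyb}\quad\text{for all }y\in\Gamma,\qquad z\ge0.\end{aligned}\tag{16}$$

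This program has $O(n^3)$ variables. It is feasible because $(\partial,\partial)$ is always admissible. To each variable attach the vector

$$v_{kab}=(1_b-1_a,\ c_{kab})\in\mathbb R^\Gamma\times\mathbb R,$$

where $1_y$ is the unit vector of the state $y$ and $1_\partial=0$. These vectors have $l_1$-norm at most $C$.

**State Heuristic.**

1. Solve (16). Perturb the solution by at most one in $l_1$-norm so that all entries become nonnegative multiples of $2^{-L}$, with $L=O(\log n)$, and each customer's entries still sum to one.
2. For $l=L,L-1,\dots,1$, do the following. Each customer has an even number of entries that are odd multiples of $2^{-l}$; arrange them in pairs. Apply the Gram–Schmidt walk to the differences of the paired vectors, over all customers, scaled by a constant to have norm at most one. In each pair, raise one entry and lower the other by $2^{-l}$, as the sign directs.
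3. Each customer now has one entry equal to one. Give it the corresponding label, and form tours by Lemma 3.

Each step takes polynomial time. Let $Z^H$ be the total length of the resulting tours.

### 5.2. Performance of the Heuristic

**Lemma 8.** *For every instance with $|x_k|\le R$ and positive service times, $EZ^H\le Z^h+Ch^{-3}$. The expectation is over the random choices of the heuristic.*

**Proof.** Given the earlier stages, stage $l$ of Step 2 changes $\sum z_{kab}v_{kab}$ by a $C2^{-l}$-subgaussian vector. The total change $\epsilon$ in Step 2 is therefore $C$-subgaussian. The vectors of the final labels add up to

$$(0,Z^h)+\epsilon^0+\epsilon,$$

where $\epsilon^0$ is the deterministic change in Step 1 and has $l_1$-norm at most $C$. Since $E\epsilon=0$, the terms of Lemma 3 satisfy

$$E\sum_kc_k\le Z^h+C,\qquad|EN|\le C,\qquad|ET|\le C,\qquad F=0.$$

Furthermore, $\Delta\le C+\sup_g\sum_{y\in\Gamma}\epsilon_y\chi_g(y)$. For fixed $(x,q)$, (10) shows that the sum of $\psi_g(x,t,q)$ over $t\in h\mathbb Z$ is bounded by an absolute constant. Hence $\sum_{y\in\Gamma}\psi_g(y)\le Ch^{-3}$ for every $g$. Apply Lemma 4, with $\kappa=1$, to the states in $\Gamma$ and a constant multiple of $(\epsilon_y)$. This gives

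$$E\Delta\le C(h^{-3}+|\Gamma|h^2)\le Ch^{-3}.\qquad\square$$

**Theorem 3.** *Under A1–A3, the State Heuristic runs in polynomial time and satisfies*

$$E[Z^H(S^{(n)})]\le E[Z^*(S^{(n)})]+CMn^{3/4}=n\zeta+O(n^{3/4}).$$

**Proof.** Let $\xi_1',\dots,\xi_n'$ be i.i.d. with distribution $\Phi$. Apply Lemma 6 first to the service time and then to the demand. We obtain another i.i.d. sample $\xi_1,\dots,\xi_n$, with the same locations and windows, in which

$$s_k\le s_k'-5h\quad\text{and}\quad w_k\le w_k'-h,$$

except with probability at most $6Mh$ for each $k$.

Give the exceptional customers the label $(\partial,\partial)$, and remove them from optimal tours for $\xi_1',\dots,\xi_n'$. Take the natural labels of the remaining tours, and round all four coordinates of each state down to multiples of $h$. The rounded states lie in $\Gamma$, and the entries and exits still form the same multiset.

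Each rounded label is admissible for the corresponding $\xi_k$. The conditions on position and time follow as in (14), with $\sigma=0$. For the load, let $q'$ be the load delivered before $\xi_k'$, and let $q$ be its rounded value. Then $q+w_k\le q'+w_k'-h$. This is at most one, and at most the rounded value of $q'+w_k'$.

These labels form a feasible solution of (16) for $\xi_1,\dots,\xi_n$. Hence

$$E[Z^h(S^{(n)})]\le E[Z^*(S^{(n)})]+3nh+12RMnh.$$

Lemma 8 and Theorem 2(a) complete the proof. □
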